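# Minimax Estimation of Treatment Effects under Coupled Confounding and Collider Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding bias and collider bias are coupled when an unmeasured confounder also affects whose outcome is recorded. A recent approach combines an Instrumental Variable (IV), a Selection IV (SIV), and a logistic selection model. The SIV enters that model through an unknown additive term, which we call the index. How accurately the model allows the treatment effect to be estimated has been open. We study this question when every unit responds with probability at least $\varepsilon$ and the SIV moves the response rate through an interval. Write the minimax error as $n^{-\omega/2}$. If the index is known, $\omega$ is an explicit ratio of elliptic integrals, smaller than one and of order $\sqrt\varepsilon$. If the index is unknown, $\omega$ has order $\varepsilon$. We determine it up to an absolute constant factor, and with the sharp constant in the limit of weak SIVs. For estimators that are linear in the outcomes, including standard two-step selection corrections, the best exponent is only $\exp(-\Theta(\varepsilon^{-1/2}))$. We give a nonlinear estimator that attains the minimax risk up to a factor $n^{o(1)}$ without knowing $\varepsilon$. The main tool is an alignment theorem based on free probability: any two selection models can be rewritten with a common index, essentially at the price of squaring $\varepsilon$.

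## 1 INTRODUCTION

Observational studies of treatment effects face two distinct threats. Confounding bias appears when an unmeasured variable $U$ drives both the treatment $T$ and the outcome $Y$. Collider bias appears when $Y$ is recorded only for units with $S=1$, and this selection depends on $T$ and $Y$. The first is commonly handled with an IV $Z$ that shifts treatment (Angrist et al., 1996). The second is handled with an SIV $V$ that shifts selection (Heckman, 1979; Sun et al., 2018).

The biases are coupled when $U$ also affects $S$. Consider a training program evaluated by an earnings survey. Motivation affects enrollment, earnings, and willingness to answer. A randomized invitation to the program is an IV, and a randomized payment for answering is an SIV. Anonymous (n.d.), which we call the DDIV paper after its method, studies this setting under the model

$$\operatorname{logit}\mathbb P(S=1\mid Z,V,U,T,Y)=q(T,V)+h(U,T,Y), \tag{1}$$

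where $h$ and the *index* $q$ are unknown.

The DDIV paper derives asymptotic normality from a correctly specified parametric model for the selection probability with $U$ integrated out. Model (1) supplies no such parametric form. It therefore remains to find what accuracy (1) itself permits, and which methods achieve it.

We answer these questions when each unit's selection probability is at least $\varepsilon$. The best error $n^{-\omega/2}$ behaves as follows when $\varepsilon\to0$.

| Setting | Exponent $\omega$ |
|---|---|
| Known index | $\Theta(\sqrt\varepsilon)$ |
| Unknown index | $\Theta(\varepsilon)$ |
| Unknown index, estimators linear in the outcomes | $\exp(-\Theta(1/\sqrt\varepsilon))$ |

With a known index, the task is to continue an analytic function from noisy data. With an unknown index, two competing explanations of the data are analytic in different coordinates, and the problem is not convex. We show that each pair of explanations has a good common coordinate. No single coordinate works well for all explanations, which is why linear estimators lose so much. Our contributions are as follows:

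- We prove that any two models of the form (1) can be aligned to a common index.
- We determine the minimax exponent exactly for a known index, and up to an absolute constant factor for an unknown index.
- We show that linear estimators have an exponentially small exponent, even when given the true response rates.
- We construct an estimator that is minimax up to a factor $n^{o(1)}$ at every value of the parameters.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

We observe $n$ independent copies of $(Z,V,T,S,SY)$ within a fixed stratum of the observed covariates. Here $Z$ and $T$ are binary, $V$ is a Euclidean vector, $Y=Y(T)\in[0,1]$, and $U$ is arbitrary. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. A *cell* is an event $\{Z=z,T=t\}$.

Fix $0<\varepsilon<r_0<r_1<1$ and $0<c_0\le1/8$, and write $I=[r_0,r_1]$. Constants $c,C>0$ may depend on the fixed parameters unless they are called absolute.

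### 2.2 INSTRUMENTAL VARIABLE

**Assumption 2.1. Valid Instruments and Homogeneous Effect.** We have $Z\perp U$, $(Y(0),Y(1))\perp(Z,T)\mid U$, $V\perp(Z,U,T,Y)$, and $\mathbb E[Y(1)-Y(0)\mid U]=\tau$. Each cell has probability at least $c_0$, and $\mathbb E[T\mid Z=1]-\mathbb E[T\mid Z=0]\ge c_0$.

It follows that $\mathbb E[Y\mid Z]=\mathbb E[Y(0)]+\tau\,\mathbb E[T\mid Z]$. With $\theta_{zt}=\mathbb E[Y\mid Z=z,T=t]$, this gives

$$\tau=\frac{\sum_{z,t}(2z-1)\,\mathbb P(T=t\mid Z=z)\,\theta_{zt}}{\mathbb E[T\mid Z=1]-\mathbb E[T\mid Z=0]}. \tag{2}$$

Only the four cell means are affected by selection.

### 2.3 SELECTION INSTRUMENTAL VARIABLE

Let $\mathcal V$ be a known class of sets with finite VC dimension $d$, subject to the usual measurability conditions. It contains the half-spaces $\{v:v_1>a\}$ for $a\in[-\infty,\infty]$.

**Assumption 2.2. Separable Selection.** Model (1) holds with $q$ real and $h\in(-\infty,\infty]$. Every set $\{v:q(t,v)>a\}$ belongs to $\mathcal V$.

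This covers arbitrary monotone indices, monotone single-index models, and ReLU networks of a fixed architecture.

**Assumption 2.3. Latent Overlap.** The probability in (1) is at least $\varepsilon$ almost surely.

**Assumption 2.4. Range of Response Rates.** In each cell, the response rate $r(V)=\mathbb P(S=1\mid V,Z=z,T=t)$ is at least $r_0$. Moreover, $\mathbb P(r(V)\in J)\ge c_0|J|$ for every interval $J\subset I$.

The response rate need not approach one. Some richness is needed, however. Theorem 3.3 of the DDIV paper asserts identification for any relevant SIV, and this fails for a binary one.

**Example 2.5.** Let $V$ be binary. Let $U$ be uniform on three values and independent of $(Z,T)$. Treated units respond with odds $3^V(1/3,1,3)_U$, and controls respond with odds $3^V$. For binary outcomes, $b=(9,-12,5)$, and $|a|\le1/30$, set
$$\mathbb E[Y(1)\mid U]=\tfrac12+ab_U,\qquad \mathbb E[Y(0)\mid U]=\tfrac12+ab_U-\tfrac{2a}3 .$$
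The vector $b$ is orthogonal to both vectors of treated response probabilities, $(\frac14,\frac12,\frac34)$ and $(\frac12,\frac34,\frac9{10})$. Hence the observed law does not depend on $a$, although $\tau=2a/3$.

### 2.4 RESPONSE AND OUTCOME CURVES

Work in one cell. Let $q_0$ be the essential infimum of $q(t,V)$, which is finite by Assumptions 2.3 and 2.4. A unit's selection probability at this level is $p=\operatorname{expit}(q_0+h)$. It satisfies $p\ge\varepsilon$ and $\mathbb Ep=r_0$.

**Definition 2.6. Profile.** A profile is a law of $(p,Y)$ on $[\varepsilon,1]\times[0,1]$ with $\mathbb Ep=r_0$.

Put $W=(p-\varepsilon)/(1-p)\in[0,\infty]$ and $x(V)=\varepsilon+(1-\varepsilon)e^{q_0-q(t,V)}\in(\varepsilon,1]$. The selection probability then equals $(W+\varepsilon)/(W+x(V))$, read as $1$ if $W=\infty$. Define

$$R(x)=\mathbb E\Big[\frac{W+\varepsilon}{W+x}\Big],\qquad A(x)=\mathbb E\Big[Y\,\frac{W+\varepsilon}{W+x}\Big].$$

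Both are holomorphic on $\Pi=\mathbb C\setminus(-\infty,0]$. The *response curve* $R$ decreases strictly from $R(\varepsilon)=1$ to $R(1)=r_0$. The *outcome curve* is $M=A\circ R^{-1}$ on $[r_0,1]$. It satisfies

$$\mathbb E[SY\mid V]=M(r(V)),\qquad \theta=M(1).$$

Thus the data reveal $M$ on $I$, and the cell mean is its value at $1$.

## 3 THEORY

For $0<a<b<1$, let

$$\omega(a,b)=\int_0^a\frac{dx}{\sqrt{x(b-x)(1-x)}}\Bigg/\int_0^b\frac{dx}{\sqrt{x(b-x)(1-x)}}. \tag{3}$$

Set

$$\beta=\varepsilon+(1-\varepsilon)\frac{r_0(1-r_1)}{r_1(1-r_0)},\qquad \omega_0=\omega(\varepsilon,\beta),\qquad \omega_1=\omega\Big(\frac{\varepsilon^2}{r_0},\frac{\beta^2r_1}{r_0}\Big).$$

We have $\varepsilon/r_1<\beta<r_0/r_1$, as one sees by comparing these affine functions of $\varepsilon$ at $0$ and $r_0$. So both exponents lie in $(0,1)$. For fixed $r_0,r_1$, formula (3) gives $\omega_0\asymp\sqrt\varepsilon$ and $\omega_1\asymp\varepsilon$ as $\varepsilon\to0$.

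### 3.1 IDENTIFICATION

Profiles with the same response curve need the same index to produce given response rates. Our first result reduces any pair of profiles to this case.

**Theorem 3.1. Alignment.** *For any two profiles, there are holomorphic maps $\varphi,\tilde\varphi:\Pi\to\Pi$ with $R\circ\varphi=\tilde R\circ\tilde\varphi$ such that, for every $r\in[r_0,1]$,*

$$\varphi(\xi_r)=R^{-1}(r),\qquad \tilde\varphi(\xi_r)=\tilde R^{-1}(r),\qquad\text{where } \xi_r=\frac r{r_0}R^{-1}(r)\tilde R^{-1}(r).$$

*Moreover, $M$ and $\tilde M$ are the outcome curves of two profiles, with $\varepsilon^2/r_0$ in place of $\varepsilon$, that share the response curve $R\circ\varphi$.*

*Proof.* We adapt the fixed-point construction of subordination functions for free multiplicative convolution (Belinschi and Bercovici, 2007). Appendix B.2 gives a self-contained argument. $\square$

We measure the stability of identification by the modulus

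$$\mathfrak m(\delta)=\sup\Big\{|M(1)-\tilde M(1)|:\ \sup_I|M-\tilde M|\le\delta\Big\},$$

where the supremum runs over all pairs of profiles.

**Theorem 3.2. Stability.** *We have $\mathfrak m(\delta)\le8\delta^{\omega_1}$. Conversely, $\mathfrak m(\delta)\ge\delta^{\omega_2+o(1)}$ as $\delta\to0$, for a number $\omega_2=\omega_2(\varepsilon,r_0,r_1)$ with two properties:*

1. *$\omega_2\le\min(\omega_0,C_*\omega_1)$, where $C_*$ is an absolute constant.*
2. *As $r_1\downarrow r_0$ with $\varepsilon,r_0$ fixed,*
$$\omega_1\sim\omega_2\sim\frac{2\operatorname{artanh}(\varepsilon/\sqrt{r_0})}{\log(1/(r_1-r_0))},\qquad\text{whereas}\qquad \omega_0\sim\frac{2\operatorname{artanh}\sqrt\varepsilon}{\log(1/(r_1-r_0))}.$$

*Proof.* The upper bound applies the two-constants theorem in the aligned coordinate. For the lower bound, we construct profiles whose outcome curves are holomorphic on different domains. Their difference can be any small symmetric holomorphic function on the intersection. See Appendix B.3. $\square$

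### 3.2 ESTIMATION

Let $\mathcal R_n=\inf_{\hat\tau}\sup(\mathbb E(\hat\tau-\tau)^2)^{1/2}$, with the supremum over populations satisfying Assumptions 2.1–2.4. Our main result is the following.

**Theorem 3.3. Unknown Index.** *For all values of the parameters,*

$$n^{-\omega_2/2-o(1)}\le\mathcal R_n\le n^{-\omega_1/2+o(1)},\qquad \omega_1\le\omega_2\le\min(\omega_0,C_*\omega_1).$$

*In particular, no estimator is uniformly root-$n$ consistent.*

*Proof.* Combine Theorem 3.2 with Theorem 4.1 below. $\square$

For comparison, let $\mathcal R_n^{\rm known}$ be the minimax risk when the estimator is given $q(t,\cdot)-q_0$ for each $t$.

**Theorem 3.4. Known Index.** *We have $\mathcal R_n^{\rm known}=n^{-\omega_0/2+o(1)}$.*

*Proof.* No alignment is needed, and the two bounds meet. See Appendix B.4. $\square$

Call an estimator *linear* if it has the form $w_0+\sum_iw_iS_iY_i$. The coefficients may be arbitrary functions of $(Z_j,V_j,T_j,S_j)_{j\le n}$ and of the true law of $(Z,V,T,S)$. Examples are Heckman's two-step correction, its series versions (Das et al., 2003), and polynomial extrapolation in the response rate, each combined with (2) and tuned without using outcomes. DDIV is not linear, since its weights depend on $Y$. Let $\mathcal R_n^{\rm lin}$ be the minimax risk over linear estimators.

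For $0<\kappa<1$, define the ellipse
$$\mathcal E_\kappa=\Big\{\zeta\in\mathbb C:|\zeta-r_0|+|\zeta-1|<(1-r_0)\frac{1+\kappa}{1-\kappa}\Big\}.$$
Let $\lambda(\kappa)$ be the harmonic measure of $I$ at $1$ in this ellipse. That is, it is the value at $1$ of the harmonic function on $\mathcal E_\kappa\setminus I$ that equals $1$ on $I$ and $0$ on $\partial\mathcal E_\kappa$.

**Theorem 3.5. Linear Estimators.** *We have*

$$n^{-\lambda(\varepsilon/r_0)/2-o(1)}\le\mathcal R_n^{\rm lin}\le n^{-\lambda(\varepsilon)/2+o(1)}.$$

*The lower bound holds even if $h$ takes only two values in each treatment arm. With $\vartheta=\arccos\frac{2r_1-1-r_0}{1-r_0}$,*

$$\lambda(\kappa)\le\frac4\pi\arcsin\exp\Big(-\frac{\pi\vartheta}{4\operatorname{artanh}\sqrt\kappa}\Big), \tag{4}$$

*and $\lambda(\kappa)\asymp\exp(-\pi\vartheta/(4\sqrt\kappa))$ as $\kappa\to0$.*

*Proof.* Every outcome curve extends to $\mathcal E_\varepsilon$. Conversely, a linear estimator must control its bias on signed mixtures of outcome curves. Mixtures of two-type curves already reproduce the hardest functions on any ellipse larger than $\mathcal E_{\varepsilon/r_0}$. See Appendix B.5. $\square$

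## 4 METHODOLOGY

Theorem 3.5 shows that, for small $\varepsilon$, an optimal method must use the outcomes nonlinearly. Our estimator fits the response rates and the profile together. Its only inputs besides the data are $\mathcal V$ and $r_0$.

### 4.1 THE FIRST STAGE

Consider a cell with $N$ observations. Let $\mathcal B$ consist of the sets $\{i:V_i\in B\}$ for $B\in\mathcal V$, and let $\delta_N=\sqrt{(d+1)\log(N+1)/N}$.

A *candidate* has two parts. One is a vector $\tilde r\in[r_0,1]^N$ whose superlevel sets $\{i:\tilde r_i>a\}$ all belong to $\mathcal B$. The other is a law of $(\tilde p,\tilde Y)$ on $[0,1]^2$ with $\mathbb E\tilde p=r_0$ and $\operatorname{ess\,inf}\tilde p>0$. Its outcome curve $\tilde M$ does not depend on which lower bound for $\tilde p$ is used in Section 2.4. We accept the candidate if, for all $B\in\mathcal B$,

$$\Big|\frac1N\sum_{i\in B}(S_i-\tilde r_i)\Big|\le\delta_N,\qquad \Big|\frac1N\sum_{i\in B}\big(S_iY_i-\tilde M(\tilde r_i)\big)\Big|\le\delta_N. \tag{5}$$

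Choose an accepted candidate maximizing $\operatorname{ess\,inf}\tilde p$, and set $\hat\theta=\tilde M(1)$. The maximum is attained, because accepted candidates with $\tilde p\ge\varepsilon'>0$ form a compact set under weak convergence. If the cell is empty or no candidate is accepted, set $\hat\theta=1/2$.

### 4.2 THE SECOND STAGE

Insert the four estimates and the empirical treatment shares into (2). Truncate the result to $[-1,1]$, using $0$ if the ratio is undefined. Call this estimator $\hat\tau$.

**Theorem 4.1. Optimality.** *For every $\varepsilon$, $r_1$, and $c_0$,*

$$c\,\mathfrak m(n^{-1/2})\le\mathcal R_n\le\sup\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}\le n^{o(1)}\,\mathfrak m(n^{-1/2}).$$

*Proof.* The constraints (5) control both the first-order and the second-order effect of errors in $\tilde r$. They force $\sup_I|M-\tilde M|\le n^{-1/2+o(1)}$, although the response rates themselves may be estimated more slowly. See Appendix B.4. $\square$

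## 5 NUMERICAL ILLUSTRATION

Suppose that a payment moves the response rate from $r_0=0.5$ to $r_1=0.8$. The table evaluates (3) and (4). An exponent of $1$ would be the parametric rate.

| $\varepsilon$ | 0.2 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|
| Known index: exact exponent $\omega_0$ | 0.46 | 0.35 | 0.25 | 0.12 |
| Unknown index: exponent $\omega_1$ guaranteed for $\hat\tau$ | 0.36 | 0.21 | 0.12 | 0.027 |
| Linear estimators: exponent at most | 0.31 | 0.14 | 0.048 | 0.0007 |

Linear estimators already have a suboptimal rate when every unit responds with probability at least $0.2$. At $\varepsilon=0.01$, their exponent is about forty times smaller than the one guaranteed for $\hat\tau$, or worse.

## 6 CONCLUSION

Under coupled biases, separable selection and latent overlap permit estimation at a polynomial rate, but not at the parametric rate. Up to constants, not knowing the index squares the exponent as $\varepsilon\to0$. Using the outcomes only linearly makes it exponentially small.

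The results have three main limitations. (1) Although $\hat\tau$ is rate-optimal up to $n^{o(1)}$, we have no exact formula for the unknown-index exponent at general parameters, and our constant $C_*$ is large. (2) The first stage is a nonconvex program, for which we give no efficient algorithm. (3) We take $r_0$ as known and do not treat continuous covariates.

## REFERENCES

Angrist, J., Imbens, G., and Rubin, D. (1996). Identification of causal effects using instrumental variables. *JASA*, 91.

Anonymous (n.d.). Identification and estimation of treatment effects under coupled confounding and collider biases. Manuscript.

Arellano, M., and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. *Econometrica*, 85.

Belinschi, S., and Bercovici, H. (2007). A new approach to subordination results in free probability. *Journal d'Analyse Mathématique*, 101.

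Biane, P. (1998). Processes with free increments. *Mathematische Zeitschrift*, 227.

Brinch, C., Mogstad, M., and Wiswall, M. (2017). Beyond LATE with a discrete instrument. *Journal of Political Economy*, 125.

Cai, T., and Low, M. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32.

Das, M., Newey, W., and Vella, F. (2003). Nonparametric estimation of sample selection models. *Review of Economic Studies*, 70.

Davezies, L., D'Haultfœuille, X., and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

Donoho, D., and Liu, R. (1991). Geometrizing rates of convergence, II and III. *Annals of Statistics*, 19.

Grabovsky, Y., and Hovsepyan, N. (2019). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325.

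Heckman, J. (1979). Sample selection bias as a specification error. *Econometrica*, 47.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Olivas-Martinez, A., and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

Polyanskiy, Y., Suresh, A., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schilling, R., Song, R., and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J., and Tchetgen Tchetgen, E. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statistica Sinica*, 28.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

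Zhang, Y., Park, C., Liu, J., Lee, Y., Yu, M., Robins, J., and Tchetgen Tchetgen, E. (2025). A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499.

# A RELATED WORK

**Methods for selection bias.** Without functional restrictions, identifying a mean from an SIV generally requires response rates approaching one (Chamberlain, 1986). Sun et al. (2018) identify the separable logistic model when $h$ does not involve $U$. The version with $U$ is the one posed in the DDIV paper. Zhang et al. (2025) allow a latent confounder and obtain root-$n$ inference when the nonresponse probability is multiplicative, which makes the outcome curve affine. Olivas-Martinez and Tchetgen Tchetgen (2026) combine an instrument with a marginal sensitivity model and obtain bounds.

Polynomial extrapolation in the propensity score is used by Brinch et al. (2017), and identification by analytic extrapolation appears in Arellano and Bonhomme (2017). In panel logit models, Davezies et al. (2021) bound average effects by approximation theory, in a setting where the index is identified. To our knowledge, minimax rates for model (1) have not been given before.

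**Methods for optimal recovery.** Relating risk to a modulus, and obtaining linear estimators by duality, follow Donoho and Liu (1991). Cai and Low (2004) show that linear estimators can be suboptimal on nonconvex classes because their risk is governed by the convex hull. Power laws for analytic continuation in a known coordinate are studied by Grabovsky and Hovsepyan (2019), and a statistical analogue by Polyanskiy et al. (2017). Theorem 3.4 is in that tradition. Multiplicative subordination is due to Biane (1998), and its fixed-point proof to Belinschi and Bercovici (2007). What we add is its use to remove an unknown index, together with the lower bounds showing that the resulting loss is real.

# B PROOFS

## B.1 TOOLS

Let $\Sigma=\{|\operatorname{Im}s|<\pi\}$. A domain is *symmetric* if it is invariant under conjugation, and a function is symmetric if it commutes with conjugation. We use three classical facts.

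**(F1) Stieltjes representation** (Schilling et al., 2012, Chapter 7). Suppose $f$ is holomorphic on $\Pi$, nonnegative on $(0,\infty)$, and satisfies $\operatorname{Im}f\le0$ on the upper half-plane. We call such an $f$ *Stieltjes*. For any $a>0$, it has the form $f(x)=\int_{[0,\infty]}\frac{w+a}{w+x}\,\nu(dw)$ for a positive measure $\nu$ of mass $f(a)$.

Unless $f\equiv0$, it follows that $-\arg x\le\arg f(x)\le0$ on the upper half-plane. Also, if $A$ and $R-A$ are Stieltjes with $R(\varepsilon)=1$ and $R(1)=r_0$, then $(R,A)$ comes from a profile. Indeed, their measures for $a=\varepsilon$ give the law of $W$ on $\{Y=1\}$ and on $\{Y=0\}$.

**(F2) Two-constants theorem** (Ransford, 1995, Section 4.3). Let $F$ be holomorphic on a simply connected domain $\Omega\ne\mathbb C$, with $|F|\le1$ on $\Omega$ and $|F|\le\delta$ on a segment $J\subset\Omega$. Then $|F(\zeta)|\le\delta^{v}$, where $v$ is the harmonic measure of $J$ at $\zeta$.

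**(F3) Cousin decomposition** (Hörmander, 1990, Theorem 1.4.5). For open sets $\Omega_1,\Omega_2\subset\mathbb C$, every holomorphic function on $\Omega_1\cap\Omega_2$ equals $g_1-g_2$ with $g_j$ holomorphic on $\Omega_j$.

The Schwarz–Christoffel map $\Phi(x)=\int_0^x(y(b-y)(1-y))^{-1/2}dy$ sends the upper half-plane onto a rectangle $(0,K)\times(0,K')$. The sets $(-\infty,0]$ and $[b,1]$ go to its left and right sides. By reflection, $\operatorname{Re}\Phi/K$ is the harmonic measure of $[b,1]$ in $\Pi$. Its value at $a$ is $\omega(a,b)$.

Now let $\Omega\ne\mathbb C$ be symmetric and simply connected, and let it contain $[r_0,1]$. Take a conformal map $\psi:\Omega\to\Sigma$ that is real and increasing on $\Omega\cap\mathbb R$, and put $\ell_\Omega(r,r')=|\psi(r)-\psi(r')|$. This is a fixed multiple of hyperbolic distance. It is additive along the real axis and increases when $\Omega$ shrinks. With $G_\Omega=\ell_\Omega(r_1,1)$ and $D_\Omega=\ell_\Omega(r_0,r_1)$, the harmonic measure of $I$ at $1$ is

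$$v_\Omega=u(G_\Omega,D_\Omega),\qquad u(G,D):=\omega(e^{-G-D},e^{-D}).$$

**Lemma B.1.** *For such an $\Omega$ and any $\delta\in(0,1)$, there is a symmetric holomorphic $F$ on $\Omega$ with $|F|\le1$, $\sup_I|F|\le\delta$, and $F(1)\ge c_\Omega\delta^{v_\Omega}$.*

*Proof.* Transfer the problem conformally to $\Pi$, with segment $[b,1]$ and target $a$. Let $\mu=\pi K/K'$ and $k=\lceil\mu^{-1}\log(1/\delta)\rceil$. On the upper half-plane, set $F=e^{-k\mu}\cosh(k\pi(K-\Phi)/K')$. It is real on $(0,\infty)$, so it extends to $\Pi$ by reflection. We have $|F|\le1$ everywhere, $|F|\le e^{-k\mu}$ on $[b,1]$, and $F(a)\ge\frac12e^{-k\mu\,\omega(a,b)}$. $\square$

**Lemma B.2.** *The function $u$ decreases in $G$ and increases in $D$. In addition:*

1. *$u(G,kD)\le k\,u(G,D)$ for integers $k\ge1$.*
2. *$|\partial_G\log u|\le2/\min(G,\pi)$.*
3. *$c(D)e^{-G/2}\le u(G,D)\le\frac2\pi\arcsin e^{-G/2}$, with $c(D)>0$.*
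4. *$u(G,D)\sim2\operatorname{artanh}(e^{-G/2})/\log(1/D)$ as $D\to0$, locally uniformly in $G>0$.*

*Proof.* Monotonicity in $G$ follows from (3). Since $u(G,D)$ is the harmonic measure of $[-D,0]$ at $G$ in $\Sigma$, monotonicity in $D$ follows from the maximum principle. Splitting $[-kD,0]$ into $k$ segments gives item 1 in the same way. Item 2 is Harnack's inequality in the disc of radius $\min(G,\pi)$ about $G$.

In (3), the numerator is at least $2\sqrt{a/b}$. Dropping the increasing weight $(1-x)^{-1/2}$ from both integrals can only increase the ratio. This proves item 3. As $b\to1$, the numerator tends to $2\operatorname{artanh}\sqrt a$ and the denominator is asymptotic to $\log(1/(1-b))$, which proves item 4. $\square$

**Lemma B.3.** *Let $\Delta$ be a real function on a fixed compact interval, with $s=\sup|\Delta|\le1$ and $|\Delta^{(j)}|\le C_j$ for some $j\ge2$. Then $\Delta$ has constant sign and $|\Delta|\ge s/2$ on a subinterval of length $c_js^{1/j}$.*

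*Proof.* The Landau–Kolmogorov inequality gives $\|\Delta'\|_\infty\le C(s+s^{1-1/j}\|\Delta^{(j)}\|_\infty^{1/j})\le C's^{1-1/j}$. Take an interval adjacent to a maximizer of $|\Delta|$. $\square$

## B.2 PROOF OF THEOREM 3.1

Let $\mathcal C$ be the class of symmetric holomorphic $f$ on $\Sigma$ with $0\le\operatorname{Im}f(s)\le\operatorname{Im}s$ whenever $\operatorname{Im}s\ge0$. Its members map $\Sigma$ into itself and satisfy $0\le f'\le1$ on $\mathbb R$. The class is closed under composition, under $f\mapsto\mathrm{id}-f$, and under locally uniform limits.

By (F1), $f(s)=-\log R(e^s)$ belongs to $\mathcal C$, and $f'>0$ on $\mathbb R$. Put $k=\mathrm{id}-f$, and define $\tilde f,\tilde k$ likewise. Define members of $\mathcal C$ by

$$\sigma_0=\mathrm{id},\qquad\sigma_{j+1}=\mathrm{id}-\tilde k\circ(\mathrm{id}-k\circ\sigma_j).$$

Fix $r\in[r_0,1]$. Let $a=\log R^{-1}(r)$, $\tilde a=\log\tilde R^{-1}(r)$, and $s=a+\tilde a+\log r=\log(r_0\xi_r)$. Then $s-k(a)=\tilde a$ and $s-\tilde k(\tilde a)=a$. So $a$ is a fixed point of the real map $b\mapsto s-\tilde k(s-k(b))$. This map has derivative in $[0,1)$. Its fixed point is therefore unique, and every real orbit converges to it monotonically. Hence $\sigma_j(s)\to a$.

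As $r$ varies, these points $s$ cover the nondegenerate interval $[2\log\varepsilon,\log r_0]$. The $\sigma_j$ have bounded imaginary parts and converge at a point, so they are locally uniformly bounded. By Vitali's theorem they converge to some $\sigma\in\mathcal C$.

Put $\tilde\sigma=\mathrm{id}-k\circ\sigma\in\mathcal C$. At the points above, $\sigma(s)=a$, $\tilde\sigma(s)=\tilde a$, and $f(a)=\tilde f(\tilde a)$. The identity theorem gives $f\circ\sigma=\tilde f\circ\tilde\sigma$ on $\Sigma$. The required maps are
$$\varphi(\xi)=\exp\sigma(\log(r_0\xi)),\qquad\tilde\varphi(\xi)=\exp\tilde\sigma(\log(r_0\xi)).$$

These maps are positive on $(0,\infty)$ and have nonnegative imaginary part on the upper half-plane. Thus $A\circ\varphi$ and $(R-A)\circ\varphi$ are Stieltjes. Also, $R\circ\varphi$ equals $1$ at $\varepsilon^2/r_0$ and $r_0$ at $1$. By (F1), $(R\circ\varphi,A\circ\varphi)$ comes from a profile with parameter $\varepsilon^2/r_0$, whose outcome curve is $M$. The same argument applies to $\tilde M$. $\square$

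## B.3 PROOF OF THEOREM 3.2

**Upper bound.** Let $f,\tilde f$ be Stieltjes with $f(a),\tilde f(a)\le1$, where $0<a<b<1$. We claim that

$$|f(a)-\tilde f(a)|\le8\Big(\sup_{[b,1]}|f-\tilde f|\Big)^{\omega(a,b)}. \tag{6}$$

By (F1), the arguments of $\sqrt{1+f}$ and $\sqrt{1+\tilde f}$ differ by less than $\pi/2$. Hence

$$Q=\frac{\sqrt{1+f}-\sqrt{1+\tilde f}}{\sqrt{1+f}+\sqrt{1+\tilde f}}=\frac{f-\tilde f}{\big(\sqrt{1+f}+\sqrt{1+\tilde f}\big)^2}$$

satisfies $|Q|\le1$ on $\Pi$. The last denominator is at least $4$ on $[b,1]$ and at most $8$ at $a$. Now (F2) gives (6).

Write $z=r_0(1-r_1)/(r_1(1-r_0))<1$. The function $p\mapsto p/(p+(1-p)z)$ is concave, so Jensen's inequality gives, for every profile,

$$R(\beta)=\mathbb E\frac p{p+(1-p)z}\le\frac{r_0}{r_0+(1-r_0)z}=r_1. \tag{7}$$

Therefore $\xi_{r_1}\le\beta^2r_1/r_0$, and each point of $[\beta^2r_1/r_0,1]$ equals $\xi_r$ for some $r\in I$. Applying (6) to $A\circ\varphi$ and $\tilde A\circ\tilde\varphi$, with $a=\varepsilon^2/r_0$ and $b=\beta^2r_1/r_0$, yields $\mathfrak m(\delta)\le8\delta^{\omega_1}$.

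**From domains to profiles.** Call a symmetric, simply connected domain $\Omega$ *admissible* if $[r_0,1]\subset\Omega\subset\Pi$ and $\ell_\Omega(r_0,1)<\log(1/\varepsilon)$.

**Lemma B.4.** *Let $\Omega_1,\Omega_2$ be admissible, and let $\Omega$ be the component of $\Omega_1\cap\Omega_2$ containing $[r_0,1]$. Then $\mathfrak m(\delta)\ge c\,\delta^{v_\Omega}$ for $\delta\in(0,1)$. If $\Omega_1=\Omega_2$, the two profiles giving this bound can be chosen with the same response curve.*

*Proof.* Shrink $\Omega_j$ to a relatively compact hyperbolic disc $\Omega_j'$, centered on the real axis, with $\ell_{\Omega_j'}(r_0,1)=\log(1/\varepsilon)$. This is possible by continuity in the radius. Let $R_j:\Pi\to\Omega_j'$ be the symmetric conformal map that decreases on $(0,\infty)$ and has $R_j(1)=r_0$. Then $R_j(\varepsilon)=1$, and $R_j$ is Stieltjes.

Choose $\iota>0$ so that the closed $2\iota$-neighborhood $K_j$ of $\Omega_j'$ lies in $\Omega_j$. Let $g$ be symmetric and holomorphic on $\Omega_j$, with $|g|\le\iota/2$ on $K_j$. Then $|\operatorname{Im}g(r)|\le|\operatorname{Im}r|/2$ on $\Omega_j'$. For $|\operatorname{Im}r|\ge\iota$ this is immediate. Otherwise, integrate Cauchy's estimate $|g'|\le1/2$ along the vertical segment from $\operatorname{Re}r$. Also, real points of $\Omega_j'$ exceed $2\iota$, so $|g(r)|\le r/2$ there.

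It follows that both functions $R_j/2\pm g\circ R_j$ are Stieltjes. By (F1), $r/2+g(r)$ is the outcome curve of a profile with response curve $R_j$.

By (F3), the map $(g_1,g_2)\mapsto g_1-g_2$ is a continuous surjection between Fréchet spaces of holomorphic functions. By the open mapping theorem, there is $c>0$ with the following property. If $F$ is holomorphic on $\Omega_1\cap\Omega_2$ and $|F|\le1$, then $cF=g_1-g_2$ with $|g_j|\le\iota/2$ on $K_j$. For symmetric $F$, we may symmetrize the $g_j$.

Take $c\le1$ and take $F$ from Lemma B.1, extended by zero to any other components. The two outcome curves differ by $cF$, which proves the bound. If $\Omega_1=\Omega_2$, take $R_1=R_2$. $\square$

Define $\omega_2$ as the infimum of $v_\Omega$ over admissible pairs. Lemma B.4 gives $\mathfrak m(\delta)\ge\delta^{\omega_2+o(1)}$, so $\omega_2\ge\omega_1$. Three choices of domains complete the proof.

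**(a) One domain.** Let $\Omega_1=\Omega_2=\Pi\setminus[b,\infty)$. The map $r\mapsto r_0(b-r)/(r(b-r_0))$ sends this domain onto $\Pi$ and sends $r_0$ to $1$. At $b_*=r_0(1-\varepsilon)/(r_0-\varepsilon)$, it sends $1$ to $\varepsilon$ and $r_1$ to $\beta$. The domain is admissible for $b>b_*$. Letting $b\downarrow b_*$ gives $\omega_2\le\omega_0$.

**(b) Opposite slits.** Keep this $\Omega_2$, and take $\Omega_1=\mathbb C\setminus(-\infty,a]$. It is admissible for $0\le a<a_*=(r_0-\varepsilon)/(1-\varepsilon)$. As $(a,b)\to(a_*,b_*)$,

$$e^{-\ell_\Omega(r_0,1)}=\frac{(r_0-a)(b-1)}{(1-a)(b-r_0)}\longrightarrow\frac{\varepsilon^2}{r_0}.$$

Now let $r_1\downarrow r_0$. The limiting value of $D_\Omega$, as well as $\log(1/\beta)$ and $\log(r_0/(\beta^2r_1))$, has order $r_1-r_0$. Lemma B.2(4) gives property 2.

**(c) Two bottlenecks.** Put $D=\log(1/\beta)$, $G=\log(\beta/\varepsilon)$, and $E=G-\log(1/r_1)\in(0,G)$. Then
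$$\omega_0=u(G,D),\qquad\omega_1=u(G+E,D_1),\qquad D_1=\log\frac{r_0}{\beta^2r_1}\ge D.$$
Define the absolute constants $C_0=2\int_{0.15}^\infty(\coth(s/2)-1)\,ds$ and $E_0=C_0+2$.

If $E\le E_0$, Lemma B.2(2) gives $\omega_0\le4e^{2E_0/\pi}\omega_1$, and (a) suffices.

Suppose $E>E_0$. Then $\varepsilon\le\beta/2$. Since $z=(\beta-\varepsilon)/(1-\varepsilon)$,
$$\log(1/z)-D=\log\Big(1+\frac{\varepsilon(1-\beta)}{\beta-\varepsilon}\Big)\le1-\beta\le\min(D,1).$$
With $b=2-r_1$, identify $\Pi\setminus[b,\infty)$ with $\Sigma$ through $s=\log\frac r{b-r}-\log\frac{r_1}{b-r_1}$. The point $1$ becomes $G_0=\log(2/r_1)>0.6$. The interval $I$ becomes $[-D_0,0]$, where $D_0\le\log(1/z)\le\min(2D,D+1)$.

Let $s_1=0.15$ and $s_2=0.45$. In this coordinate, define
$$\Omega_j=\Sigma\setminus\{s_j+iy:\ |y|\ge2\arcsin\eta\},\qquad0<\eta\le1.$$
The map $s\mapsto2\operatorname{arsinh}(\eta^{-1}\sinh((s-s_j)/2))$ sends $\Omega_j$ conformally onto $\Sigma$. On the real axis its derivative lies between $1$ and $\coth(|s-s_j|/2)$. Hence the slits add at most $C_0$ to lengths outside the window $|s-s_j|\le0.15$.

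The length added inside the window grows continuously from $0$ to $\infty$ as $\eta$ decreases from $1$ to $0$. Choose $\eta$ to make it $E-E_0$. Then
$$\ell_{\Omega_j}(r_0,1)\le D_0+G_0+E-2<D+G=\log(1/\varepsilon),$$
so both domains are admissible.

The two windows have disjoint interiors and lie in $[0,G_0]$. By monotonicity of $\ell$ in the domain,
$$G_\Omega\ge G_0+2(E-E_0)\ge\max(\log2,\ G+E-2E_0).$$
Moreover, $\Omega$ contains the half-strip $\Sigma\cap\{\operatorname{Re}s<s_1\}$, whose length density is $\coth(|s-s_1|/2)$. Hence $D_\Omega\le14D_0\le28D_1$. Lemma B.2(1)–(2) now gives $v_\Omega\le28e^{4E_0/\log2}\,\omega_1$. This proves property 1. $\square$

## B.4 PROOFS OF THEOREMS 4.1 AND 3.4

**Embedding a profile in a population.** Let $Z$ be a fair coin, and let $T=Z$ with probability $3/4$, by an independent flip. Let $V$ be independent and uniform on the unit cube. Set $r(V)=r_0+(r_1-r_0)V_1$.

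Independently draw $(W,Y^\circ)$ from the profile, together with an independent copy $W'$ of $W$. Put $U=(W,W',Y^\circ)$. Given $U$, let the potential outcomes be Bernoulli with means
$$\mathbb E[Y(1)\mid U]=\tfrac14+\tfrac12Y^\circ,\qquad\mathbb E[Y(0)\mid U]=\tfrac12+\tfrac12(Y^\circ-M(1)).$$
With $x=R^{-1}(r(V))$, select treated units with probability $(W+\varepsilon)/(W+x)$ and controls with probability $(W'+\varepsilon)/(W'+x)$.

Assumptions 2.1–2.4 hold, and $\tau=M(1)/2-1/4$. The law of $(Z,V,T,S)$ is the same for every profile. Given these variables, a respondent's outcome is Bernoulli with mean

$$\tfrac12\ \text{ if }T=0,\qquad\tfrac14+\frac{M(r(V))}{2r(V)}\in\big[\tfrac14,\tfrac34\big]\ \text{ if }T=1. \tag{8}$$

**Lower bounds.** If $\sup_I|M-\tilde M|\le n^{-1/2}$, then (8) shows that the two laws of the sample have bounded Kullback–Leibler divergence. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives a risk of at least $c|M(1)-\tilde M(1)|$. Thus $\mathcal R_n\ge c\,\mathfrak m(n^{-1/2})$.

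The profiles from choice (a) share their response curve, and hence their index. This gives $\mathcal R_n^{\rm known}\ge n^{-\omega_0/2-o(1)}$.

Neither bound depends on allowing $h=\infty$. Replacing $p$ by $(1-\iota)p+\iota r_0$ makes $h$ finite and changes $M$ by an amount that vanishes uniformly as $\iota\to0$.

**Upper bound for an unknown index.** On $[\varepsilon,1]$, every profile satisfies
$$|R^{(j)}|,\ |A^{(j)}|\le j!\,\varepsilon^{-j},\qquad-R'\ge-R'(1)=\frac{\mathbb E[p(1-p)]}{1-\varepsilon}\ge\varepsilon(1-r_0).$$
So each derivative of $M$ is bounded on $[r_0,1]$, uniformly over profiles.

Fix a cell and condition on which observations belong to it. Outside an event of exponentially small probability, $N\ge c_0n/2$. Write $r_i=r(V_i)$, $\delta=\delta_N$, and $\mathbb P_N$ for the cell average.

Sauer's lemma gives $|\mathcal B|\le(N+1)^d$. Apply Hoeffding's inequality conditionally on the $V_i$, and the Dvoretzky–Kiefer–Wolfowitz inequality to the $r_i$. With probability $1-O(1/n)$, the truth satisfies (5), and

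$$\mathbb P_N(r\in J)\ge c_0|J|-2\delta\quad\text{for all intervals }J\subset I. \tag{9}$$

Work on this event. The chosen candidate has $\tilde p\ge\varepsilon$, so it is a profile. For all $B\in\mathcal B$,

$$|\mathbb P_N1_B(r-\tilde r)|\le2\delta,\qquad|\mathbb P_N1_B(M(r)-\tilde M(\tilde r))|\le2\delta. \tag{10}$$

Write $r=\int_0^11\{r>a\}\,da$, and likewise for $\tilde r$. The first inequality in (10) then gives $\mathbb P_N(r-\tilde r)^2\le4\delta$.

Let $\Delta=M-\tilde M$. Taylor's formula gives
$$\Delta(r)=\big[M(r)-\tilde M(\tilde r)\big]+\tilde M'(r)(\tilde r-r)+O\big((\tilde r-r)^2\big).$$
For $J=(a,b]\subset I$, we also have
$$1_J(r)\tilde M'(r)=\tilde M'(a)1\{r>a\}-\tilde M'(b)1\{r>b\}+\int_a^b\tilde M''(y)1\{r>y\}\,dy.$$
Together with (10), these identities show that $|\mathbb P_N1_J(r)\Delta(r)|\le C\delta$.

Let $s=\sup_I|\Delta|$, and take $J$ from Lemma B.3. By (9), $(s/2)(c_0c_js^{1/j}-2\delta)\le C\delta$. Hence $s\le C_j\delta^{j/(j+1)}$ for every $j\ge2$, so $|\hat\theta-\theta|\le\mathfrak m(n^{-1/2+o(1)})$.

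Dividing the outcomes of both profiles by $L\ge1$ shows that $\mathfrak m(L\delta)\le L\,\mathfrak m(\delta)$. Therefore $|\hat\theta-\theta|\le n^{o(1)}\mathfrak m(n^{-1/2})$. The exceptional events and the empirical treatment shares add $O(n^{-1/2})$ to the risk of $\hat\tau$. This is absorbed, since $\mathfrak m(n^{-1/2})\ge n^{-1/2}\mathfrak m(1)=n^{-1/2}$. Theorem 4.1 follows.

**Upper bound for a known index.** Use any accepted profile with $\tilde r_i=\tilde R(x(V_i))$. For $J=[a,b)\subset[\beta,1]$, inequality (10) gives $|\mathbb P_N1_J(x)(A-\tilde A)(x)|\le4\delta$. By (7), (9), and the lower bound on $-R'$, we have $\mathbb P_N(x\in J)\ge c|J|-2\delta$.

Lemma B.3 yields $\sup_{[\beta,1]}|A-\tilde A|\le n^{-1/2+o(1)}$ as before. Applying (6) with $(a,b)=(\varepsilon,\beta)$ completes the proof of Theorem 3.4. $\square$

## B.5 PROOF OF THEOREM 3.5

**Size of $\lambda$.** Put $y=2\operatorname{artanh}\sqrt\kappa$. The map $\zeta\mapsto\frac{1+r_0}2+\frac{1-r_0}2\cos\zeta$ sends the strip $|\operatorname{Im}\zeta|<y$ onto $\mathcal E_\kappa$, and sends $0$ to $1$. The preimage of $I$ is $[\vartheta,2\pi-\vartheta]+2\pi\mathbb Z$, so $\lambda(\kappa)$ is the harmonic measure of this set at $0$ in the strip.

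The set contains one such segment and is contained in two half-lines. With $G=\pi\vartheta/y$, the maximum principle and Lemma B.2(3) give
$$u\big(G,\,2\pi(\pi-\vartheta)/y\big)\le\lambda(\kappa)\le\tfrac4\pi\arcsin e^{-G/2}.$$
This proves (4) and the stated order. The maximum principle also shows that $\lambda$ is continuous.

**Lower bound, step 1: two-type profiles.** For $\zeta=m+i\eta$ with $\eta>0$, put
$$g_\zeta(r)=\tfrac12(|r-\zeta|-|\zeta|),\qquad M_\pm(r)=\tfrac r2\pm g_\zeta(r).$$
With $s(r)=\operatorname{arsinh}((r-m)/\eta)$, we have $M_\pm(r)=\pm\frac\eta2(e^{\pm s(r)}-e^{\pm s(0)})$.

Consider two types with population shares $M_\pm(1)$ and selection probabilities $\pi_\pm(r)=M_\pm(r)/M_\pm(1)$. The overall response rate is $r$, and
$$\frac{\pi_+(r)}{\pi_-(r)}=e^{s(r)-s(1)},\qquad\frac{1-\pi_+(r)}{1-\pi_-(r)}=e^{s(r)-s(0)}.$$
The odds ratio between the types does not depend on $r$, so this is a separable logistic model.

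Concavity of $M_-$ gives $\pi_-(r_0)\ge r_0$. Furthermore,
$$\coth\frac{s(1)-s(r_0)}2=\frac{|\zeta-r_0|+|\zeta-1|}{1-r_0}.$$
If $\zeta\notin\mathcal E_{\varepsilon/r_0}$, it follows that $e^{s(r_0)-s(1)}\ge\varepsilon/r_0$, and hence $\pi_+(r_0)\ge\varepsilon$. Taking $Y$ to be the indicator of the first type gives a profile with outcome curve $r/2+g_\zeta(r)$. Taking $Y=1/2$ gives the reference curve $r/2$.

**Step 2: mixtures.** Fix $\kappa\in(\varepsilon/r_0,1)$. Take $F$ from Lemma B.1 for $\mathcal E_\kappa$ and $\delta=n^{-1/2}$, and put $g(r)=rF(r)$.

For $y\in\mathbb R^3$, write $\zeta(y)=y_1+i\sqrt{y_2^2+y_3^2}$. On the solid $\{y:\zeta(y)\in\mathcal E_\kappa\}$, Whittaker's formula
$$f(y)=\frac1{2\pi}\int_0^{2\pi}g\big(y_1+i(y_2\cos t+y_3\sin t)\big)\,dt$$
defines a real harmonic function. It is bounded uniformly in $n$ and equals $g$ on the first axis.

Fix a smooth cutoff $\chi$, compactly supported in this solid and equal to $1$ near $\{y:\zeta(y)\in\overline{\mathcal E_{\varepsilon/r_0}}\}$. Let $\phi=-\nabla^4(\chi f)/(4\pi)$, where $\nabla^4$ is the bi-Laplacian. Then $\phi$ vanishes on the smaller solid. Interior estimates for harmonic functions give $\|\phi\|_1\le C$.

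In $\mathbb R^3$ we have $\nabla^4|y|=-8\pi\delta_0$. Hence $(\chi f)(y')=\frac12\int|y'-y|\phi(y)\,dy$. The function $\chi f$ vanishes at the origin, either through the cutoff or through the factor $r$ in $g$. Subtracting the identity at the origin gives

$$g(r)=\int g_{\zeta(y)}(r)\,\phi(y)\,dy,\qquad r\in[r_0,1]. \tag{11}$$

**Step 3: bias and variance.** Embed the profiles of step 1 as in Appendix B.4. Suppose a linear estimator has risk at most $\rho$ on all the resulting populations. Its coefficients follow the same rule in each, because the law of $(Z,V,T,S)$ is the same. For a function $b$, define the random variable
$$\Lambda(b)=\sum_iw_iS_iT_i\frac{b(r_i)}{r_i}-b(1).$$

Condition on $(Z_i,V_i,T_i,S_i)_{i\le n}$. By (8), the conditional biases under $r/2+g_\zeta$ and under $r/2$ differ by $\Lambda(g_\zeta)/2$. Therefore $\|\Lambda(g_\zeta)\|_{L^2}\le4\rho$. By (11) and Minkowski's inequality, $\|\Lambda(g)\|_{L^2}\le C\rho$.

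Under the reference curve, the conditional variance is $\frac14\sum_iw_i^2S_i$, so $\mathbb E\sum_iw_i^2S_i\le4\rho^2$. Since $\sup_I|g|\le n^{-1/2}$, Cauchy–Schwarz gives $\|\Lambda(g)+g(1)\|_{L^2}\le2\rho/r_0$. Hence $\rho\ge c\,g(1)\ge c'n^{-\lambda(\kappa)/2}$. Letting $\kappa\downarrow\varepsilon/r_0$ proves the lower bound.

**Upper bound, step 1: every outcome curve extends to $\mathcal E_\varepsilon$.** The variable $w=(\sqrt\varepsilon-x)/(\sqrt\varepsilon+x)$ maps $\operatorname{Re}x>0$ onto the unit disc. It sends $\varepsilon$ and $1$ to $k$ and $-k$, where $k=(1-\sqrt\varepsilon)/(1+\sqrt\varepsilon)$.

Consider $P=(2R-1-r_0)/(1-r_0)$ as a function of $w$. It is an average, with weights $(1-p)/(1-r_0)$, of real Möbius maps that send $\pm k$ to $\pm1$ and have no pole in the open disc. These maps are
$$P_a(w)=\frac{w-ak^2}{k(1-aw)},\qquad a\in[-1,1].$$
In the same normalization, $\mathcal E_\varepsilon$ has semi-axes $a_\pm=(1\pm k^2)/(2k)$.

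Define $L_t(\zeta)=\operatorname{Re}\zeta\cos t/a_++\operatorname{Im}\zeta\sin t/a_-$, so that $L_t<1$ inside this ellipse. Direct calculation gives

$$L_t\big(P_a(e^{it})\big)=\frac{\frac{2(1+a^2k^2)}{1+k^2}\cos^2t+\frac{2(1-a^2k^2)}{1-k^2}\sin^2t-2a\cos t}{1+a^2-2a\cos t}\ge1,$$

because both coefficients are at least $1+a^2$.

Suppose first that the average involves only $|a|\le\sigma<1$. For $\zeta$ in the ellipse, $P(e^{it})-\zeta$ makes an acute angle with $\cos t/a_++i\sin t/a_-$, which winds once about $0$. By the argument principle, $P-\zeta$ has exactly one zero in the disc.

In general, apply this to $w\mapsto P(\sigma w)$, which has the same form with $(k,a)$ replaced by $(k/\sigma,a\sigma)$, and let $\sigma\uparrow1$. Thus $R^{-1}$, and with it $M$, extends holomorphically to $\mathcal E_\varepsilon$.

Since $0\le Y\le1$, we have $|\operatorname{Im}A|\le|\operatorname{Im}R|$, and so $|\operatorname{Im}M(r)|\le|\operatorname{Im}r|$. Together with $M(1)\in[0,1]$, this bounds $M$ on $\mathcal E_\kappa$ for each $\kappa<\varepsilon$, uniformly over profiles.

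**Step 2: weights.** Fix $\kappa<\varepsilon$, $0<v<\lambda(\kappa)$, and a cell. For a bounded symmetric holomorphic $F$ on $\mathcal E_\kappa$, let $\|F\|_\infty$ be its supremum norm and let $\|F\|_2^2=\mathbb E[F(r(V))^2]$.

If $\|F\|_\infty=1$, then Cauchy's estimates, Lemma B.3, and Assumption 2.4 give $\|F\|_2^2\ge c_j(\sup_I|F|)^{2+1/j}$. Taking $j$ large and using (F2), we obtain for every such $F$
$$|F(1)|\le C\|F\|_2^v\|F\|_\infty^{1-v}\le Cn^{-v/2}\big(\sqrt n\|F\|_2+\|F\|_\infty\big).$$
Apply the Hahn–Banach theorem on the product of the two normed spaces. It yields a function $b$ with $\|b\|_2\le Cn^{(1-v)/2}$ and
$$\big|F(1)-\mathbb E[b(r(V))F(r(V))]\big|\le Cn^{-v/2}\|F\|_\infty\quad\text{for all }F.$$
This function depends only on the law of $r(V)$.

By step 1, the estimator
$$\hat\theta_{zt}=\frac1{n\,\mathbb P(Z=z,T=t)}\sum_{i:\,Z_i=z,\,T_i=t}b(r(V_i))\,S_iY_i$$
has bias and standard deviation $O(n^{-v/2})$. Inserting it into (2) with the true treatment shares gives a linear estimator with the same rate. Letting $\kappa\uparrow\varepsilon$ and $v\uparrow\lambda(\varepsilon)$ completes the proof. $\square$
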